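# Multi-sample Estimation of a Low-rank Composition Matrix under Unknown Dropouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeros in a microbiome count table are commonly attributed to shallow sequencing and to dropouts. The minimax theory of low-rank composition estimation models only the first cause. This paper determines the cost of the second. Each rare taxon may be lost from each sample with its own unknown probability, at most $\delta$, and the losses are not flagged. For $n$ samples, $p$ taxa, rank $r$ and about $N$ reads, put $d=r(n+p)$ and $D=np$. For fixed $\delta\in(0,1/2]$, the minimax risk in average squared Hellinger distance is of order
$$\min\{1,\ (dD)^{1/2}/N+d/D\},$$
with no logarithmic factor and no entrywise bounds on the compositions. Dropouts thus replace the low-rank parameter count by its geometric mean with the size of the table. For compositions with entries of order $1/p$, the minimax rates in Kullback–Leibler divergence and Frobenius norm are found uniformly in $\delta$, and a polynomial-time estimator attains them up to one logarithm.

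**Keywords:** Count splitting; Dropout; Hellinger distance; Microbiome; Zero-inflated Poisson distribution.

## 1. Introduction

A microbiome study records how many sequencing reads of each taxon are found in each sample. A taxon that is present can receive no reads for two reasons. It may be too rare to be sampled at the available depth, or its DNA may have been lost during extraction or amplification. The second event is called a dropout, and the count table does not show which of the two occurred.

Cao et al. (2020) proposed to recover the compositions by assuming that they form a low-rank matrix. For entries of order $1/p$, they showed that the minimax risk is $d/N$ up to a logarithm, compared with $D/N$ without the rank assumption. They name both causes of zeros as motivation, but their Poisson-multinomial model contains only under-sampling. Dropouts are usually described by zero inflation (Lambert, 1992), and zero-inflated factor models are in common use (Risso et al., 2018; Xu et al., 2021). These models prescribe a form for the dropout probabilities.

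This paper asks how much of the benefit of low rank survives when the dropout probabilities are unknown. The answer is that the effective number of parameters becomes $(dD)^{1/2}$. For example, when $n\ge p$, each sample needs of order $(rp)^{1/2}$ reads instead of $r$. The reason is that a rare taxon's abundance can be separated from its dropout probability only through cells containing at least two reads. We prove an upper bound for each individual matrix, a matching minimax lower bound, and a computational result for the class of Cao et al.

The closest work we know on false zeros is that of López et al. (2023), who fit low-rank count arrays by a zero-truncated Poisson likelihood. Their upper bound assumes uniformly placed reliable cells and means bounded above and below, and it contains logarithmic factors. Here the dropout probabilities vary arbitrarily, the means may approach zero, and the rate is sharp. In Poisson matrix completion (Cao & Xie, 2016; McRae & Davenport, 2021) and in completion with informative missingness (Mao et al., 2021; Chen et al., 2026), the missing cells are known. Results for low-rank probability matrices and tensors without entrywise lower bounds (Jain & Orlitsky, 2020; Chhor et al., 2024; Tang et al., 2026) assume that there are no dropouts.

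Several ingredients are borrowed. Estimating a Poisson mean from repeated observations goes back to Good (1953) and Zelterman (1988). Count splitting is used for sequencing data by Batson et al. (2019) and Neufeld et al. (2024). Estimation by tests on a net is due to Le Cam (1973); see Birgé (2007) for Poisson data. Our entropy bound uses the rank argument for perturbed identity matrices (Alon, 2009), and our lower bound uses moment matching of Poisson mixtures, as in Wu & Yang (2016).

## 2. A Poisson-multinomial model with dropouts

Assume throughout that $2\le r\le n\wedge p$, and write $c=(i,j)$ for a cell. Let $\mathcal M$ be the set of nonnegative $n\times p$ matrices of rank at most $r$. For a set $A$ of cells, define
$$h(x_c,y_c)=|\sqrt{x_c}-\sqrt{y_c}|,\qquad H_A^2(x,y)=\sum_{c\in A}h^2(x_c,y_c).$$
The subscript is omitted when $A$ contains all cells. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants $C$ may change from line to line.

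Let $X\in\mathcal M$ have unit row sums, let $\nu_i$ be the unknown depth of sample $i$, and put $\mu_{ij}=\nu_iX_{ij}$. Independently over cells,
$$B_c\sim\mathrm{Bernoulli}(\pi_c),\qquad W_c\mid B_c\sim\mathrm{Pois}(B_c\mu_c).\tag{1}$$
Only $W$ is observed. Given $B$, each row total is Poisson and is divided multinomially among the surviving taxa. The case $\pi\equiv1$ is the model of Cao et al. (2020).

Fix $\beta\ge2$. For $\alpha,\delta\in[0,1/2]$, let $\mathcal P(\alpha,\delta)$ consist of the triples $(X,\nu,\pi)$ with
$$\frac N{2n}\le\nu_i\le\frac{2N}n,\qquad X_c\ge\frac\alpha p,\qquad 1-\delta\le\pi_c\le1,\qquad \pi_c=1\ \text{ if } X_c>\frac\beta p .$$
Here $N$ is the nominal number of reads, and $\lambda=N/D$ is the nominal count per cell. The probabilities $\pi_c$ may depend on $X$ in any way that respects these constraints. When $\alpha=0$, the entries of $X$ are unrestricted.

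The last condition says that abundant taxa do not drop out. Some such condition is necessary. If two taxa carry all the mass, in proportions that vary freely between rows, then a row that loses both cannot be estimated from the others.

Since $EW_c=\pi_c\mu_c$, a low mean count may reflect either a low abundance or a high dropout probability. The second factorial moment $E\{W_c(W_c-1)\}=\pi_c\mu_c^2$ separates the two explanations.

## 3. Estimation of the composition matrix and computational algorithm

### 3.1. Certified cells

Assign each read to one of two halves by a fair coin, so that $W=W'+W''$. Call the cells in
$$S=\{c:W'_c\ge1\}$$
*certified*. A certified cell has not dropped out. Hence, given $S$, the counts $W''_c$ with $c\in S$ are independent $\mathrm{Pois}(\mu_c/2)$ variables, whatever $\pi$ is. Cells are certified independently, with probabilities
$$q_c=\pi_c(1-e^{-\mu_c/2}).$$
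Our estimator must fit the certified cells closely and fit the whole table up to the distortion that dropouts allow.

### 3.2. Estimation by two confidence sets

Take data $Y$ on a set $A$ of cells, $\delta\in[0,3/4]$ and $K\ge1$. Put $\varepsilon^2=Kd$, and let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\mathcal M$ for $H_A$.

For $x,y\in\mathcal N$, consider the intervals $[(1-\delta)x_c,x_c]$ and $[(1-\delta)y_c,y_c]$. If they are disjoint, let $x_c'$ and $y_c'$ be their closest points, and put $\phi_c=(y'_c-x'_c)/(y'_c+x'_c)$. If they intersect, put $\phi_c=0$. Define
$$T(x,y)=\sum_{c\in A:\ \phi_c\ne0}\phi_c\Big(Y_c-\frac{x'_c+y'_c}2\Big)=-T(y,x).$$
Accept $x\in\mathcal N$ if
$$T(x,y)\le H_A^2(x,y)/64+C_1\varepsilon^2\quad\text{for all }y\in\mathcal N,$$
where $C_1$ is the universal constant in (A6) below. Let $\mathcal C(Y,A,\delta,K)$ be the set of matrices in $\mathcal M$ at $H_A$-distance less than $2\varepsilon$ from an accepted point.

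Suppose that only cells with $\mu_c\le L$ can drop out. Choose
$$\hat\mu\in\mathcal C(W,\text{all cells},\delta,1+L)\ \cap\ 2\,\mathcal C(W'',S,0,1),\tag{2}$$
with $\hat\mu=0$ if the intersection is empty. Both sets are open in $\mathcal M$, so a measurable choice is the first eligible element of a fixed countable dense subset. Obtain $\hat X$ by normalizing the rows of $\hat\mu$, replacing any zero row by the uniform composition.

### 3.3. A polynomial-time algorithm for bounded compositions

Estimator (2) is not computationally efficient. Let $\mathcal P_b(\alpha,\delta)$ be the subclass of $\mathcal P(\alpha,\delta)$ in which every $X_c\le\beta/p$, where $\alpha>0$ is fixed. These are the entrywise bounds of Cao et al. (2020). Every $\mu_c$ then lies in $I=[\alpha\lambda/2,\,2\beta\lambda]$, and we can use the convex program
$$\hat\mu^{\rm nn}\in\operatorname*{arg\,min}_{x\in I^{n\times p}}\ \frac12\sum_{c\in S}(2W_c''-x_c)^2+\tau\|x\|_*,\qquad \tau=C_2\lambda\{(n+p)\log(n+p)\}^{1/2},\tag{3}$$
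where $C_2$ is sufficiently large in terms of $\alpha$ and $\beta$.

**Algorithm 1.**

1. If $\lambda\le1$ and $\delta^2\le dD/N^2$, take the best rank-$r$ approximation of $W$.
2. If $\lambda\le1$ and $\delta^2>dD/N^2$, take $\hat\mu^{\rm nn}$.
3. If $\lambda>1$, colour the cells red or blue by fair coins. For each colour, set its counts to zero, solve (3), and keep the fitted values $\tilde\mu_c$ on that colour. Put $Y_c=2W_c''$ on $S$ and $Y_c=\tilde\mu_c$ elsewhere, and take the best rank-$r$ approximation of $Y$.
4. Clip the entries of the resulting matrix to $I$ and normalize its rows.

## 4. Theoretical properties

### 4.1. Theoretical property without entrywise bounds

The first result holds for each individual matrix and for arbitrary depths.

**Theorem 1.** *Let $\mu\in\mathcal M$, $\delta\in[0,3/4]$ and $L\ge0$. In model (1), suppose that $\pi_c\ge1-\delta$ for all $c$, and that $\pi_c=1$ whenever $\mu_c>L$. With probability at least $1-4e^{-d}$, estimator (2) satisfies*
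$$H^2(\hat\mu,\mu)\le C\Big[(1+L)d+\inf_{a>0}\Big\{\frac da+\delta^2\sum_{c:\ \mu_c<a}\mu_c\Big\}\Big],$$
*where $C$ is universal.*

**Remark 1.** For $a\le1$, a cell with mean at least $a$ is certified with probability at least of order $a$, which accounts for the term $d/a$. Smaller cells are estimated only up to a relative error of order $\delta$. The estimator attains the best threshold without knowing it.

Define
$$\Phi=\min\Big\{\delta^2,\ \frac{\delta(dD)^{1/2}}N,\ \frac{dD}{\alpha N^2}\Big\},$$
where the last term is infinite if $\alpha=0$.

**Corollary 1.** *With $L=2\beta\lambda$ and a constant $C$ depending only on $\beta$,*
$$\sup_{\mathcal P(\alpha,\delta)}\frac1nEH^2(\hat X,X)\le C\min\Big\{1,\ \frac dN+\Phi+\frac dD\Big\}.$$

The proof of Theorem 1 must transfer accuracy from the certified cells to the whole table. It uses the fact that $\mathcal M$ has metric dimension of order $d$ under every $H_A$. The next theorem shows that the resulting rate cannot be improved for fixed $\delta>0$.

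**Theorem 2.** *There is a universal $c_0>0$ such that*
$$\inf_{\hat X}\sup_{\mathcal P(\alpha,\delta)}\frac1nEH^2(\hat X,X)\ge c_0\min\Big\{1,\ \frac dN+\Phi+\frac{\delta d}D\Big\}.$$
*The bound remains true if all $X_c\le2/p$ and the matrix $(1-\pi_c)$ is known to have rank at most $r-1$.*

Since $d\le2D$, the two bounds give the main conclusion.

**Corollary 2.** *For fixed $\delta\in(0,1/2]$, uniformly in $n$, $p$, $r$ and $N$,*
$$\inf_{\hat X}\sup_{\mathcal P(0,\delta)}\frac1nEH^2(\hat X,X)\asymp\min\Big\{1,\ \frac{\{r(n+p)np\}^{1/2}}N+\frac{r(n+p)}{np}\Big\}.$$

**Remark 2.** The geometric mean is the price of not knowing $\pi$. If $\pi$ is known, Lemma A2 below applies to $Y_c=W_c/\pi_c$ with $\delta=0$ and $K=4(1+L)$, and the risk is at most of order $d/N+d/D$. By Theorem 2, knowing only that the dropout probabilities have rank below $r$ does not improve the rate.

**Remark 3.** If $\delta$ may tend to zero, Corollary 1 and Theorem 2 still match whenever $N\le D\max\{1,\delta(D/d)^{1/2}\}$ for $\alpha=0$, and whenever $N\le D$ for every $\alpha$. For larger $N$, their last terms differ by a factor $\delta$. We close this gap for bounded compositions, but not in general.

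### 4.2. Theoretical property under entrywise bounds

Write $\mathrm{KL}(X,\hat X)=\sum_cX_c\log(X_c/\hat X_c)$.

**Theorem 3.** *Fix $\alpha\in(0,1/2]$ and $\beta\ge2$. For each of the losses $n^{-1}\mathrm{KL}(X,\hat X)$, $pn^{-1}\|\hat X-X\|_F^2$ and $n^{-1}H^2(\hat X,X)$, the minimax risk over $\mathcal P_b(\alpha,\delta)$ is of order*
$$\Psi=\min\Big\{1,\ \frac dN+\min\Big(\delta^2,\frac{dD}{N^2}\Big)+\frac{\delta d}D\Big\},$$
*uniformly in $n$, $p$, $r$, $N$ and $\delta\in[0,1/2]$. Algorithm 1 has risk at most $C\Psi\log(n+p)$. All constants depend only on $\alpha$ and $\beta$.*

**Remark 4.** At $\delta=0$ this is the rate of Cao et al. (2020), without their logarithm. For fixed $\delta>0$, the risk is of constant order until $N\asymp(dD)^{1/2}$. It then falls as $N^{-2}$ until there is about one read per cell, after which further sequencing does not improve its order.

## Appendix: Proofs

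### A.1. Proofs of Theorem 1 and Corollary 1

We use two lemmas, proved in Sections A.4 and A.5.

**Lemma A1.** *Let $\mathcal N\subset\mathcal M$ be $\varepsilon$-separated for $H_A$, let $x_0\in\mathcal M$, and let $\kappa,\eta>0$. Suppose that random variables $U_y$ satisfy $E\exp(\kappa dU_y/\varepsilon^2)\le1$ for each $y\in\mathcal N$. Then, with probability at least $1-e^{-d}$,*
$$U_y\le\eta H_A^2(y,x_0)+C(\kappa,\eta)\varepsilon^2\quad\text{for all }y\in\mathcal N.$$

Let $x^\circ$ be obtained by clipping each $x_c$ to the interval $[(1-\delta)\mu_c,\ \mu_c/(1-\delta)]$.

**Lemma A2.** *Let $\mu\in\mathcal M$, $\delta\in[0,3/4]$ and $K\ge1$. Suppose that $Y_c$, $c\in A$, are independent, that $(1-\delta)\mu_c\le EY_c\le\mu_c$, and that*
$$\log Ee^{t(Y_c-EY_c)}\le4K\mu_ct^2\qquad\text{for }|t|\le1/(2K).\tag{A1}$$
*With probability at least $1-e^{-d}$, the set $\mathcal C(Y,A,\delta,K)$ contains $\mu$, and all its members satisfy*
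$$H_A(x,\mu)\le2H_A(x^\circ,\mu)+C(Kd)^{1/2}.$$

*Proof of Theorem 1.* Put $K=1+L$. The proof has three steps.

*Step 1: the two confidence sets.* We check (A1) for $W_c$. With $v=\mu_c(e^t-1)$, we have $Ee^{tW_c}=1-\pi_c+\pi_ce^v$. If $\pi_c=1$, its logarithm is $v\le\mu_ct+\mu_ct^2$. Otherwise $\mu_c\le L$, so $|v|\le2\mu_c|t|\le1$, and the logarithm is at most
$$\pi_c(v+v^2)\le\pi_c\mu_ct+(1+4L)\mu_ct^2.$$
Thus Lemma A2 applies to $W$. Conditionally on $S$, it also applies to $W''$ on $S$, with mean $\mu/2$, $\delta=0$ and $K=1$. With probability at least $1-2e^{-d}$, the intersection in (2) is therefore nonempty and
$$H_S^2(\hat\mu,\mu)\le Cd,\qquad H^2(\hat\mu,\mu)\le8\sum_cg_c(\hat\mu)+CKd,\tag{A2}$$
where $g_c(x)=h^2(x_c^\circ,\mu_c)$.

The function $\sqrt{g_c(x)}$ is 1-Lipschitz in $\sqrt{x_c}$. Since $\delta\le3/4$,
$$g_c(x)\le h^2(x_c,\mu_c),\qquad g_c(x)\le(1\wedge2\delta^2)\mu_c,\qquad q_c\ge(\mu_c\wedge1)/11.$$
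Fix $a$ attaining the infimum in the theorem to within $d$. The cells with $\mu_c<a$ contribute at most $2\delta^2\sum_{\mu_c<a}\mu_c$ to $\sum_cg_c(\hat\mu)$. It remains to treat
$$A_1=\{c:a\le\mu_c\le1\},\qquad A_2=\{c:\mu_c>1\}.$$

*Step 2: passing from certified cells to all cells.* Fix $y\in\mathcal M$, and write $g_c=g_c(y)$ and $s_c=1(c\in S)$. For $c\in A_1$, the inequality $1-e^{-t}\ge t/2$ on $[0,1]$ gives
$$E\exp(-s_cg_c/\mu_c)\le\exp(-g_c/22).\tag{A3}$$
For $c\in A_2$ and $\theta=1/(2K)$, we claim that
$$E\exp(-\theta s_cg_c)\le\exp(-\theta g_c/22).\tag{A4}$$
If $\mu_c\le L$, then $\theta g_c\le1$, and the same argument applies. If $\mu_c>L$, then $\pi_c=1$ and
$$Ee^{-\mu_cs_c/2}=e^{-\mu_c/2}(2-e^{-\mu_c/2})\le e^{-\mu_c/10}.$$
Indeed, the logarithm of the middle expression is concave in $\mu_c$, vanishes at $0$, and is below $-1/10$ at $1$. Jensen's inequality with exponent $2\theta g_c/\mu_c\le1$ now proves (A4).

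Put $\varepsilon_1^2=d$, $\varepsilon_2^2=Kd$, $w_1=1/a$ and $w_2=1$. By (A3), (A4) and independence, the variables
$$U_y^{(j)}=\frac1{22}\sum_{c\in A_j}g_c(y)-w_jH_S^2(y,\mu)\qquad(j=1,2)$$
satisfy the hypothesis of Lemma A1 at scale $\varepsilon_j$, with $\kappa=1$ and $\kappa=1/2$ respectively. Apply that lemma with $x_0=\mu$ to a maximal $\varepsilon_j$-separated set $\mathcal N_j$ for $H$. With probability at least $1-2e^{-d}$, for both $j$ and all $y\in\mathcal N_j$,
$$\sum_{c\in A_j}g_c(y)\le22\{w_jH_S^2(y,\mu)+\eta H^2(y,\mu)+C_\eta\varepsilon_j^2\}.\tag{A5}$$

*Step 3: conclusion.* Choose $y\in\mathcal N_j$ with $H(y,\hat\mu)\le\varepsilon_j$. Because $H_S\le H$, (A2) gives $H_S^2(y,\mu)\le C\varepsilon_j^2$. Using (A5) and the Lipschitz property of $\sqrt{g_c}$, we obtain
$$\sum_{c\in A_1\cup A_2}g_c(\hat\mu)\le176\eta H^2(\hat\mu,\mu)+C_\eta(d/a+Kd).$$
Substitute this into (A2), take $\eta=1/3000$, and rearrange. $\square$

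*Proof of Corollary 1.* Cells that can drop out have $\mu_c\le2\beta\lambda$. For nonzero vectors, $\|u/\|u\|-v/\|v\|\|\le2\|u-v\|/\|v\|$. Applied to the square roots of each row, this gives
$$n^{-1}H^2(\hat X,X)\le8H^2(\hat\mu,\mu)/N,$$
which also holds if $\hat\mu$ has zero rows. Next, $(1+L)d/N=d/N+2\beta d/D$. The three terms of $\Phi$ follow from three choices of $a$:

- Let $a\to\infty$ and use $\sum_c\mu_c\le2N$.
- Take $a=(d/D)^{1/2}/\delta$ and use $\sum_{\mu_c<a}\mu_c\le aD$.
- Take $a=\alpha\lambda/2$, for which the sum is empty.

Finally, the loss is at most $2$, and $e^{-d}\le1/d\le d/D$. $\square$

### A.2. Proof of Theorem 2

Put $m=\lfloor p/2\rfloor$ and $r'=\min(r-1,m)\ge r/3$. We place $J$ disjoint blocks of $k$ cells in the first $m$ columns.

- If $n\ge p$, take $r'$ disjoint groups of $k$ columns, and let a block be the part of one row in one group. Then $J=nr'$, and $k$ may be at most $k_0=\lfloor m/r'\rfloor$.
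- If $n<p$, take $r'$ disjoint groups of $k$ rows, and let a block be the part of one column in one group. Then $J=mr'$ and $k_0=\lfloor n/r'\rfloor$.

In both cases $J\asymp d$ and $Jk_0\asymp D$.

For $\sigma\in\{-1,1\}^J$, let $Q^\sigma$ equal $\sigma_b$ on block $b$ and zero elsewhere. It has rank at most $r'$. For $0<x\le1$ with $x\ge2\alpha$, and $0<u\le1/4$, define
$$\mu^\sigma_{ij}=\lambda x(1+uQ^\sigma_{ij})\quad(j\le m),\qquad\mu_{ij}^\sigma=\lambda\quad(j>m).$$
This matrix has rank at most $r$, and its row sums lie between $(1/2+3x/8)\lambda p$ and $9\lambda p/8$. Its row normalization $X^\sigma$ therefore satisfies $2x/3\le pX^\sigma_c\le2$, so the depths and compositions are admissible.

Let $v$ and $w$ be the entrywise square roots of the same row of $\mu^\sigma$ and $\mu^{\sigma'}$, and put $e=\|v/\|v\|-w/\|w\|\|$. The last $p-m$ coordinates show that $e\ge(\lambda p/2)^{1/2}\,|1/\|v\|-1/\|w\||$. Hence
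$$\frac{\|v-w\|}{\|v\|}\le e+\|w\|\,\Big|\frac1{\|v\|}-\frac1{\|w\|}\Big|\le3e.$$
Each differing sign contributes at least $k\lambda xu^2$ to $H^2(\mu^\sigma,\mu^{\sigma'})$. Thus $n^{-1}H^2(X^\sigma,X^{\sigma'})$ is at least a constant times $kxu^2/D$ times the Hamming distance between $\sigma$ and $\sigma'$.

Replace any estimator by its nearest $X^\sigma$, which at most doubles its distance from the truth. Let $\omega$ be the minimum of one minus the total variation distance between the laws of $W$ at neighbouring sign vectors. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the worst expected Hamming error is at least $J\omega/2$. The minimax risk is consequently at least a constant times
$$\omega Jkxu^2/D.$$
We use this bound three times. Recall that $\omega\ge e^{-t}/2$ if neighbouring laws have Kullback–Leibler divergence at most $t$ in one direction.

*Sampling noise.* Take $\pi\equiv1$, $x=1$, $k=k_0$ and $u^2=\min\{1/16,1/(k_0\lambda)\}$. Neighbouring laws have divergence at most $Ck_0\lambda u^2\le C$. The resulting bound is of order $\min(1,d/N)$.

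*Unrecoverable cells.* Take $\pi\equiv1-\delta$, $x=1$, $k=1$ and $u=1/4$. Neighbours differ in one cell, which drops out with probability $\delta$. Thus $\omega\ge\delta$, and the bound is of order $\delta d/D$.

*Confounding with dropouts.* Suppose $\delta>0$, and put $s=1/(\lambda\sqrt{k_0})\asymp(dD)^{1/2}/N$. Take $k=k_0$ and
$$(x,u)=\begin{cases}(1,\ \delta/2),&s\ge\delta/2,\\(2s/\delta,\ \delta/2),&\alpha\delta\le s<\delta/2,\\(2\alpha,\ s/(2\alpha)),&s<\alpha\delta.\end{cases}$$
In each case $u\le\delta/2$, $xu\le s$ and $xu^2\gtrsim\Phi$. If $\lambda x>1$, then $xu^2\le\min(1,\lambda s^2)\lesssim\min(1,d/N)$, so the first construction suffices. Assume that $\lambda x\le1$.

Set $\pi_c=(1-u)/(1+u)\ge1-\delta$ on blocks with positive sign, and $\pi_c=1$ elsewhere. The matrix $(1-\pi_c)$ has rank at most $r'$. Under either sign, a count in a block has mean $z=\lambda x(1-u)\le1$. Under the negative sign its law is $\mathrm{Pois}(z)$. Under the positive sign it is a mixture of the laws $\mathrm{Pois}\{z(1+V)\}$, where $V=B_c/\pi_c-1$ satisfies
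$$|V|\le1,\qquad EV=0,\qquad EV^2=2u/(1-u)\le8u/3.$$
If $V'$ is an independent copy of $V$, the chi-squared divergence of the mixture from $\mathrm{Pois}(z)$ is
$$Ee^{zVV'}-1\le z^2(EV^2)^2\le8\lambda^2x^2u^2\le8/k_0.$$
Neighbouring laws therefore have Kullback–Leibler divergence at most $8$, and the bound is of order $xu^2\gtrsim\Phi$.

Taking the largest of the three bounds completes the proof. $\square$

### A.3. Proof of Theorem 3

Constants in this section may depend on $\alpha$ and $\beta$. The three losses are comparable when both compositions have entries of order $1/p$. In general $\mathrm{KL}\ge H^2$, and projection onto the bounded compositions does not increase the Frobenius error. Since $\Phi\asymp\min(\delta^2,dD/N^2)$, the lower bounds follow from Theorem 2.

For the upper bounds, clip an estimate $x$ of $\mu$ to $I$ and normalize its rows. Each loss is then at most
$$C\min\{1,\ \|x-\mu\|_F^2/(\lambda^2D)\}.$$
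Put $\ell=\log(n+p)$. We use two facts about an $n\times p$ matrix $\Xi$ with independent centred entries.

- **(a)** If $E|\Xi_c|^k\le k!\,vb^{k-2}/2$ for all $k\ge2$, then $\mathrm{pr}(\|\Xi\|\ge t)\le(n+p)\exp[-t^2/\{2v(n\vee p)+2bt\}]$ (Tropp, 2012, Theorem 6.2).
- **(b)** If $E\Xi_c^4\le v^2$, then $E\|\Xi\|^2\le Cv(n+p)$. This is the bound of Latała (2005) combined with the Hoffmann-Jørgensen inequality (Ledoux & Talagrand, 1991, Chapter 6).

From now on, let $\Xi_c=s_c(2W_c''-\mu_c)$, with $s_c=1(c\in S)$. These entries are independent and centred. Poisson moment bounds and $q_c\le1\wedge\beta\lambda$ show that (a) holds with $v=C\lambda^2$ and $b=C(1\vee\lambda)$. For $\lambda>1$, (b) holds with $v=C\lambda$.

*Step 1: the minimax upper bound.* If $\lambda\le1$, then $d/D\le d/N$, and the clipped estimator (2) suffices by the proof of Corollary 1.

If $\lambda>1$, use step 3 of Algorithm 1 with the clipped estimator (2) in place of (3). Setting one random colour to zero gives model (1) with retention probabilities $\pi_c/2\ge1/4$. Theorem 1, with $\delta=3/4$, $L=2\beta\lambda$ and $a=\alpha\lambda/2$, yields
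$$E\|\tilde\mu-\mu\|_F^2\le C\lambda^2d.$$
Write $Y-\mu=\Xi+\Gamma$, where $\Gamma_c=(1-s_c)(\tilde\mu_c-\mu_c)$. The value $\tilde\mu_c$ does not use cell $c$, so it is independent of $s_c$. Therefore
$$E\|\Gamma\|_F^2\le C(\delta+e^{-\alpha\lambda/4})\lambda^2d\le C(\delta\lambda^2+\lambda)d.$$
The best rank-$r$ approximation $Y_r$ satisfies $\|Y_r-\mu\|_F^2\le2\langle Y-\mu,Y_r-\mu\rangle$, and hence
$$\|Y_r-\mu\|_F\le2(2r)^{1/2}\|\Xi\|+2\|\Gamma\|_F.$$
By (b), $E\|Y_r-\mu\|_F^2\le C(\lambda+\delta\lambda^2)d$. Division by $\lambda^2D$ gives $d/N+\delta d/D$.

*Step 2: the convex program.* We show that, whenever all $\pi_c\ge1/4$,
$$E\|\hat\mu^{\rm nn}-\mu\|_F^2\le C(1\vee\lambda^2)d\ell.$$
The argument follows the usual analysis of noisy matrix completion (Klopp, 2014). If $\lambda^2(n+p)<\ell$, the trivial bound $C\lambda^2D$ suffices. Otherwise, (a) gives $\tau\ge2\|\Xi\|$ with probability at least $1-1/(n+p)$. On this event, comparison with $\mu$ in (3) and the nuclear norm decomposition of Negahban & Wainwright (2011, Lemma 1) show that $\Delta=\hat\mu^{\rm nn}-\mu$ satisfies
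$$\|\Delta\|_*\le6\sqrt r\,\|\Delta\|_F,\qquad\sum_{c\in S}\Delta_c^2\le3\tau\|\Delta\|_*.$$

For fixed $R>0$, let $Z$ be the supremum of $|\sum_c(q_c-s_c)x_c^2|$ over matrices with $\max_c|x_c|\le2\beta\lambda$ and $\|x\|_*\le6\sqrt rR$. Let $\xi_c$ be independent random signs. Symmetrization, contraction (Ledoux & Talagrand, 1991, Theorem 4.12) and (a) give
$$(EZ^\ell)^{1/\ell}\le C\lambda\sqrt rR\,\{E\|(\xi_cs_c)\|^\ell\}^{1/\ell}\le C\tau\sqrt rR.$$
By Markov's inequality, $Z\le C\tau\sqrt rR$ with probability at least $1-1/(n+p)$.

Suppose that both events hold and $\|\Delta\|_F>R$. Taking $x=R\Delta/\|\Delta\|_F$ and using $q_c\gtrsim\lambda\wedge1$, we get $(\lambda\wedge1)R^2\le C\tau\sqrt rR$. This is false when $R$ is a sufficiently large multiple of $(1\vee\lambda)(d\ell)^{1/2}$. The exceptional events contribute at most $C\lambda^2D/(n+p)\le C\lambda^2d$ to the expectation, which proves the claim.

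*Step 3: Algorithm 1.* Step 2 gives risk at most $C\ell dD/N^2$ in the second branch. Substituting its bound for $\tilde\mu$ in Step 1 handles the third branch.

In the first branch, the result is trivial if $\lambda(n+p)<\ell$, since then $\ell d/N\ge1$. Otherwise, (a) applied to $W-EW$ with $v=C\lambda$ and $b=C$ gives $E\|W-EW\|^2\le C\lambda(n+p)\ell$. Also, $\|EW-\mu\|_F^2\le C\delta^2\lambda^2D$. The rank-$r$ approximation inequality of Step 1 bounds the risk by $C(\ell d/N+\delta^2)$. $\square$

### A.4. Proof of Lemma A1

All matrices are restricted to $A$. We first show that if $x_1,\ldots,x_M\in\mathcal M$ lie within $R$ of $x_0$ and are $R/2$-separated, then $M\le e^{C_0d}$ for a universal $C_0$.

Assume $M\ge2$. Since $\mathcal M$ is a cone, rescale so that $R^2=24\log M$. Let $P_a$ be the product Poisson law with mean $x_a$. For $a\ne b$, the Hellinger affinity of $P_a$ and $P_b$ is $\exp\{-H_A^2(x_a,x_b)/2\}\le M^{-3}$. Partition the sample space into maximum likelihood regions $E_1,\ldots,E_M$. Then $P_a(E_b)\le M^{-3}$ for $a\ne b$. Thus the matrix $\{P_a(E_b)\}$ is within $1/4$ of the identity in maximum absolute row sum.

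We approximate this matrix by evaluations of polynomials. For $w\in\mathbb C^A$, define the entire functions
$$F_b(w)=\sum_{k\in E_b}\prod_{c\in A}\frac{e^{-w_c}w_c^{k_c}}{k_c!},\qquad\text{which satisfy}\quad\sum_b|F_b(w)|\le\exp\sum_{c\in A}(|w_c|-\operatorname{Re}w_c).$$
Take $w=x_0+z(x_a-x_0)$ with $|z|=2$. In a given cell, write $t=x_{0,c}$, $\Delta=|x_{a,c}-t|$ and $h=h(x_{a,c},t)$. Cells with $\Delta=0$ contribute nothing.

- If $0<\Delta\le t/4$, then $\operatorname{Re}w_c\ge t/2$ and $|\operatorname{Im}w_c|\le2\Delta$. Hence $|w_c|-\operatorname{Re}w_c\le4\Delta^2/t\le20h^2$.
- If $\Delta>t/4$, then $x_{a,c}+t\le9\Delta$, so $h^2\ge\Delta/18$. Hence $|w_c|-\operatorname{Re}w_c\le4\Delta\le72h^2$.

It follows that $\sum_b|F_b(w)|\le e^{72R^2}$. Let $F_b^{[m]}$ be the Taylor polynomial of $F_b$ at $x_0$ of total degree $m$. Cauchy's formula in $z$ gives
$$\sum_b|F_b(x_a)-F_b^{[m]}(x_a)|\le2^{-m}e^{72R^2}\le1/4$$
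for some $m\le C\log M$. Since $F_b(x_a)=P_a(E_b)$, the matrix $\{F_b^{[m]}(x_a)\}$ is invertible.

Every element of $\mathcal M$ has the form $UV^\top$, where $U$ and $V$ have $d$ entries in total. The $M$ functions $F_b^{[m]}(UV^\top)$ are therefore linearly independent polynomials of degree at most $2m$ in $d$ variables. Consequently,
$$M\le\binom{2m+d}d\le\{e(1+2m/d)\}^d.$$
So $\gamma=d^{-1}\log M$ satisfies $\gamma\le1+\log(1+C\gamma)$, which forces $\gamma\le C_0$.

Every ball in $\mathcal M$ is thus covered by $e^{C_0d}$ balls of half its radius. By iteration, at most $e^{C_0d(j+2)}$ points of $\mathcal N$ lie within $2^j\varepsilon$ of $x_0$. Summing over dyadic shells gives
$$\sum_{y\in\mathcal N}\exp\Big\{-\frac{\kappa\eta dH_A^2(y,x_0)}{\varepsilon^2}\Big\}\le\Big\{e^{2C_0}+\sum_{j\ge1}e^{C_0(j+2)-\kappa\eta4^{j-1}}\Big\}^d=e^{C'd},$$
where $C'$ depends only on $\kappa\eta$. Markov's inequality and a union bound prove the lemma with $C(\kappa,\eta)=(C'+1)/\kappa$. $\square$

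### A.5. Proof of Lemma A2

Define
$$G^2(x,y)=\sum_{c\in A}\Big[\{(1-\delta)(x_c\vee y_c)\}^{1/2}-(x_c\wedge y_c)^{1/2}\Big]_+^2 .$$
The function $G$ is 1-Lipschitz in each argument for $H_A$. Since $\delta\le3/4$, we also have $H_A(x,x^\circ)\le2G(x,\mu)$.

Fix $x_0\in\mathcal N$ with $H_A(x_0,\mu)\le\varepsilon$. Take $y\in\mathcal N$, and write $R=H_A(x_0,y)$. The coefficients of $T(x_0,y)$ satisfy $|\phi_c|\le|x_{0,c}-y_c|/(x_{0,c}+y_c)$, with $0/0=0$. Hence
$$|\phi_c|\le1,\qquad\sum_c\phi_c^2x_{0,c}\le2R^2,\qquad\sum_c\phi_c^2\mu_c\le4R^2+2\varepsilon^2.$$

Write $EY_c=\rho_c\mu_c$ with $\rho_c\in[1-\delta,1]$. If the mean were $\rho_cx_{0,c}$, each term of $T(x_0,y)$ would have expectation at most
$$-\frac{(y_c'-x_{0,c}')^2}{2(y_c'+x_{0,c}')}\le-\frac12h^2(x'_{0,c},y'_c).$$
The right sides sum to $-G^2(x_0,y)/2$. Moreover,
$$|\mu_c-x_{0,c}|\le2\sqrt{x_{0,c}}\,h(\mu_c,x_{0,c})+h^2(\mu_c,x_{0,c}).$$
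The Cauchy–Schwarz inequality therefore gives
$$ET(x_0,y)\le-G^2(x_0,y)/2+2\sqrt2R\varepsilon+\varepsilon^2.$$

Put $\eta=1/192$ and $\theta=\eta/(16K)=(\eta/16)d/\varepsilon^2$. By (A1), the variable
$$U_y=T(x_0,y)-ET(x_0,y)-\eta(R^2+\varepsilon^2)$$
satisfies $Ee^{\theta U_y}\le1$. Apply Lemma A1 and use $2\sqrt2R\varepsilon\le\eta R^2+2\varepsilon^2/\eta$. With probability at least $1-e^{-d}$,
$$T(x_0,y)\le-G^2(x_0,y)/2+H_A^2(x_0,y)/64+C_1\varepsilon^2\quad\text{for all }y\in\mathcal N,\tag{A6}$$
for a universal $C_1$. On this event $x_0$ is accepted, so $\mu\in\mathcal C$.

If $y$ is accepted, then $T(y,x_0)=-T(x_0,y)$ and (A6) imply
$$G^2(x_0,y)\le H_A^2(x_0,y)/16+4C_1\varepsilon^2.$$
By the Lipschitz property, every $x\in\mathcal C$ satisfies $G(x,\mu)\le H_A(x,\mu)/4+C\varepsilon$. Thus
$$H_A(x,\mu)\le2G(x,\mu)+H_A(x^\circ,\mu)\le H_A(x,\mu)/2+H_A(x^\circ,\mu)+C\varepsilon,$$
and rearranging proves the lemma. $\square$
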